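# Summable covariances without a BIBO stable shaping filter: a finite-range example in dimension seven and sharp decay exponents in dimensions one and two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistency theorems for the $f$-truncated M² (multivariate and multidimensional) periodogram concern Gaussian fields generated from white noise by a BIBO stable, possibly non-causal, filter. We ask which decay of the covariances guarantees that such a filter exists. We construct a three-component field on $\mathbb Z^7$ and a scalar field on $\mathbb Z^{14}$ whose covariances vanish beyond lag 4 and which have no such filter, even with infinitely many noise inputs. On $\mathbb Z$, a monotone covariance bound $\rho$ satisfying mild regularity conditions guarantees a filter if and only if $\sum_k\rho(k)^{2/3}<\infty$. On $\mathbb Z^d$ the decay $O(|k|^{-3d/2})$ is never sufficient, while for $d=1,2$ every larger exponent is.

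*Key words:* BIBO stability, Spectral factorization, Random fields, Sums of squares

## 1 Introduction

Results in spectral estimation are commonly stated under one of two short-memory assumptions. The first is that the covariances $R_k$ are absolutely summable. The second is that the signal is the output of a BIBO stable shaping filter driven by normalized white noise $e$:
$$y(t)=\sum_{\sigma\in\mathbb Z^d}M(\sigma)e(t-\sigma),\qquad \sum_{\sigma\in\mathbb Z^d}\|M(\sigma)\|<\infty. \tag{1}$$
The second assumption implies the first. Falconi, Ferrante & Zorzi (2022) announce the mean-square consistency of the $f$-truncated periodogram of a Gaussian field under the first, and state and prove their theorems under the second. Their filter need not be causal, and the dimension $p$ of the noise is arbitrary. With this much freedom one could expect the two assumptions to be equivalent. For coercive spectra they are, by the Wiener–Lévy theorem applied to $\Phi^{1/2}$.

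For spectra with zeros, two kinds of obstruction are known. Katznelson's converse of the Wiener–Lévy theorem (Katznelson, 1958) shows that $\Phi^{1/2}$ may have non-summable coefficients. This excludes only one filter among many. For $d\ge3$ there are nonnegative trigonometric polynomials that are not sums of squared moduli of trigonometric polynomials (Scheiderer, 2000; Charina et al., 2012); see Schweiger (2022) for the connection with Gaussian fields. This excludes only finite impulse responses. On the positive side, $\Phi^{1/2}$ has one derivative, in the Lipschitz or Sobolev sense, when $\Phi$ has two (Glaeser, 1963; Freidlin, 1968; Lions & Villani, 1995). This gives a stable filter when $d=1$ and $\|R_k\|=O(|k|^{-a})$ with $a>5/2$.

In this paper we exclude all stable filters at once, and we locate the decay rate at which this becomes possible. The results are the following.

- There are fields of finite range that are not of the form (1). They exist with three components for $d\ge7$ and with one component for $d\ge14$ (Theorem 4).
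- For $d=1$ and a regular envelope $\rho$, as defined below, the bound $\|R_k\|\le\rho(|k|)$ guarantees (1) exactly when $\sum\rho(k)^{2/3}<\infty$ (Theorem 1).
- The bound $\|R_k\|=O(|k|^{-a})$ does not guarantee (1) if $a\le3d/2$, in any dimension (Theorem 2). It does if $a>3d/2$ and $d\le2$ (Theorems 1 and 3).

The $f$-truncated periodogram is still consistent on all our examples (Remark 2). Replacing (1) by summability is therefore a strict improvement of the theorems of Falconi et al.

The finite-range example combines two earlier ideas. A form that is not a sum of squares obstructs decompositions into squares of *differentiable* functions (Bony et al., 2006). The transfer function of a stable filter need not be differentiable, but its averages along curved surfaces are, as in the counterexample to spectral synthesis of Schwartz (1948). We show that this weak differentiability suffices.

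Section 2 treats unidimensional processes. Section 3 treats random fields: the lower bound is in Subsection 3.1, the bidimensional case in Subsection 3.2 and the finite-range examples in Subsection 3.3. Section 4 lists what remains open.

*Notations:* $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries the normalized Lebesgue measure, and $\|\cdot\|_2$ is the $L_2$ norm. The symbol $\|\cdot\|$ denotes the Frobenius, Euclidean or Hilbert norm, and $|k|=\max_i|k_i|$. Fourier series are written $Q(\theta)=\sum_k\hat Q(k)e^{-i\langle k,\theta\rangle}$. Constants $C$ may change from line to line. We put $\kappa(x)=\min(x,1/x)$ and $\kappa(0)=0$. Summing two geometric series gives
$$\sum_j\kappa(x_j)\le8\qquad\text{whenever } x_{j+1}\ge\tfrac43x_j\ge0. \tag{2}$$

## 2 Unidimensional case

Let $y$ be a zero-mean stationary Gaussian process with values in $\mathbb R^m$ and covariances $R_k=\mathbb E\,y(t+k)y(t)^\top$. By a *spectrum* we always mean the function $\Phi(\theta)=\sum_kR_ke^{-ik\theta}$ of such a process with $\sum\|R_k\|<\infty$. Every positive semidefinite function with real, summable Fourier coefficients is a spectrum.

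A *stable factor* of $\Phi$ is a function $W$ such that
$$\Phi=WW^*,\qquad W(\theta)=\sum_\sigma M(\sigma)e^{-i\sigma\theta},\qquad\sum_\sigma\|M(\sigma)\|<\infty.$$
Here $M(\sigma)$ is a complex $m\times p$ matrix, and $p=\infty$ is allowed. The process has the law of (1) exactly when $\Phi$ has a stable factor with real coefficients and finite $p$.

An *envelope* is a positive non-increasing function $\rho$ on $\{0,1,2,\dots\}$. It is *regular in dimension $d$* if $\rho(k)\le D\rho(2k)$ for some constant $D$ and $k^{3d/2}\rho(k)$ is eventually monotone.

**Theorem 1.** *Let $d=1$ and let $\rho$ be an envelope.*

*(i) If $\sum_k\rho(k)^{2/3}<\infty$, then for every $m$ and every spectrum with $\|R_k\|\le\rho(|k|)$, the square root $\Phi^{1/2}$ is a stable factor with real coefficients.*

*(ii) If $\rho$ is regular and $\sum_k\rho(k)^{2/3}=\infty$, then some scalar spectrum with $|R_k|\le\rho(|k|)$ has no stable factor.*

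For instance, the decay $O(|k|^{-3/2}(\log|k|)^{-b})$ guarantees (1) if and only if $b>3/2$. Part (ii) is the case $d=1$ of Theorem 2, proved in Section 3. Part (i) is proved in Subsection 2.1.

**Remark 1.** Since $p=\infty$ is allowed, part (ii) also excludes nonlinear models. Let $X$ be a stationary scalar process, and let $P_t=\mathbb E(\cdot|\mathcal F_t)-\mathbb E(\cdot|\mathcal F_{t-1})$ for a stationary filtration. The condition of Hannan (1973) is that $X_0=\sum_tP_tX_0$ and $\sum_\sigma\|P_0X_\sigma\|_{L_2}<\infty$. The vectors $M(\sigma)=P_0X_\sigma$ then satisfy $R_k=\sum_\sigma\langle M(\sigma+k),M(\sigma)\rangle$, so they define a stable factor. Hence no process with the spectrum of part (ii), Gaussian or not, satisfies Hannan's condition.

### 2.1 Stability of the square root

If $X,Y\ge\sqrt t\,I$ are Hermitian, then writing $Z$ in their eigenbases gives
$$\|XZ+ZY\|\ge2\sqrt t\,\|Z\|. \tag{3}$$
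The first inequality in the next lemma follows the classical argument of Glaeser and Freidlin.

**Lemma 1.** *Let $\Psi$ be a positive semidefinite $m\times m$ function on $\mathbb T$ with $\Psi''\in L_2$. Put $\mathfrak m(\theta)=\sup_{r>0}r^{-1}\int_{\theta-r}^{\theta+r}\|\Psi''\|$. For $t>0$ the function $S=(\Psi+tI)^{1/2}$ satisfies*
$$\|S'\|^2\le4m^2\mathfrak m,\qquad\|S''\|_2\le Ct^{-1/2}\|\Psi''\|_2,$$
*where $C$ depends only on $m$.*

**Proof.** For a unit vector $v$ let $a=v^*\Psi v$. For all real $h$ we have $0\le a(\theta+h)\le a(\theta)+ha'(\theta)+h^2\mathfrak m(\theta)$. Hence $|a'|^2\le4a\mathfrak m$.

Fix $\theta$ and use an eigenbasis of $\Psi(\theta)$, with eigenvalues $\lambda_i$. Applying the last inequality to all unit vectors in the span of the $i$-th and $j$-th eigenvectors gives $|\Psi'_{ij}|^2\le4(\lambda_i+\lambda_j)\mathfrak m$. From $SS'+S'S=\Psi'$ we obtain
$$|S'_{ij}|=\frac{|\Psi'_{ij}|}{\sqrt{\lambda_i+t}+\sqrt{\lambda_j+t}}\le2\sqrt{\mathfrak m}.$$
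Finally, $SS''+S''S=\Psi''-2(S')^2$. The second claim follows from (3) and the Hardy–Littlewood inequality $\|\mathfrak m\|_2\le C\|\Psi''\|_2$. □

**Proof of Theorem 1(i).** We may assume that $\Phi$ is not constant. For $j,l\ge0$ define
$$\beta_l^2=\sum_{2^l\le|k|<2^{l+1}}\|R_k\|^2,\qquad w_j=\sum_l2^{-|j-l|/2}(2^l\beta_l)^{2/3},\qquad t_j=2^{-j}w_j.$$
Since $(2^l\beta_l)^{2/3}\le C2^l\rho(2^l)^{2/3}$, we have $\sum_jw_j<\infty$. Moreover $w_{j+1}\le\sqrt2\,w_j$, so $t_{j+1}\le t_j/\sqrt2$.

Let $\Psi_j=\sum_ke^{-k^2/4^j}R_ke^{-ik\theta}$. It is positive semidefinite, being the convolution of $\Phi$ with a heat kernel. Parseval's identity and the subadditivity of $x^{2/3}$ give
$$\|\Phi-\Psi_j\|_2+4^{-j}\|\Psi_j''\|_2\le C\sum_l\min(1,4^{l-j})\beta_l=C2^{-j}\sum_l2^{-|j-l|}2^l\beta_l\le C2^{-j}w_j^{3/2}. \tag{4}$$

We approximate the square root by $F_t(\lambda)=2\sqrt{\lambda+t}-\sqrt{\lambda+4t}$, which is accurate for both small and large $\lambda$. Indeed, $|F_t(\lambda)|\le C\lambda/\sqrt t$ for $\lambda\le t$, and $|F_t(\lambda)-\sqrt\lambda|\le3t/\sqrt\lambda$ for $\lambda\ge t$. Thus $|F_t(\lambda)-\sqrt\lambda|^2\le Ct\,\kappa(\lambda/t)$. If $\lambda_i(\theta)$ are the eigenvalues of $\Phi(\theta)$, it follows that
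$$\|\Phi^{1/2}-F_{t_j}(\Phi)\|_2^2\le Ct_j\gamma_j,\qquad\gamma_j:=\int_{\mathbb T}\sum_i\kappa(\lambda_i/t_j).$$
By (2), $\sum_j\gamma_j\le8m$.

Inequality (3) with $Z=X-Y$ shows that $F_t$ is $Ct^{-1/2}$-Lipschitz on positive semidefinite matrices. Let $M(k)$ be the Fourier coefficients of $\Phi^{1/2}$. By Lemma 1 and (4),
$$\begin{aligned}\Big(\sum_{|k|\ge2^j}\|M(k)\|^2\Big)^{1/2}&\le\|\Phi^{1/2}-F_{t_j}(\Phi)\|_2+\|F_{t_j}(\Phi)-F_{t_j}(\Psi_j)\|_2+4^{-j}\|F_{t_j}(\Psi_j)''\|_2\\&\le C2^{-j/2}\big(\sqrt{w_j\gamma_j}+w_j\big).\end{aligned}$$
The Cauchy–Schwarz inequality on dyadic blocks now gives
$$\sum_{k\ne0}\|M(k)\|\le C\sum_j\big(\sqrt{w_j\gamma_j}+w_j\big)<\infty.$$
The coefficients are real because $\Phi^{1/2}(-\theta)=\overline{\Phi^{1/2}(\theta)}$. □

## 3 Multidimensional random fields

Spectra and stable factors on $\mathbb T^d$ are defined as before, with indices in $\mathbb Z^d$. A scalar spectrum has a stable factor exactly when $\Phi=\|g\|^2$ for a Hilbert space valued function $g$ whose Fourier coefficients have summable norms.

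### 3.1 A lower bound on the decay rate

**Theorem 2.** *Let $d\ge1$ and let $\rho$ be an envelope, regular in dimension $d$, with $\sum_{k\in\mathbb Z^d}\rho(|k|)^{2/3}=\infty$. Then some scalar spectrum with $|R_k|\le\rho(|k|)$ has no stable factor.*

The building block is a function with small Fourier coefficients, every factor of which spreads part of its energy over many frequencies. Let $\Pi=[\pi/2,3\pi/2]^d$.

**Lemma 2.** *There is $c=c(d)>0$ such that, for every sufficiently large power of two $q$, there is a smooth $Q:\mathbb T^d\to[1,3]$ with the following properties, where $\nu=q^d$.*

*(a) $|\hat Q(b)|\le C_A\nu^{-1/2}(1+|b|/q)^{-A}$ for all $b\neq0$ and $A>0$, with $C_A$ independent of $q$.*

*(b) If $H$ is a continuous Hilbert space valued function on $\mathbb T^d$ with $\|H\|^2=Q$ on $\Pi$ and $\|H\|^2\le3$ everywhere, then $\sum_b\min(\|\hat H(b)\|^2,1/\nu)\ge c$.*

**Proof.** Let $\Gamma=\{0,\dots,q-1\}^d$, viewed as the group $\mathbb Z_q^d$, and let $X=\{q/4,\dots,3q/4-1\}^d$. Put $\eta=2^{-d}/(100B)$, where $B\ge2$ is so large that $6e^{-B^2/2}\le\eta^2/8$. Choose $\alpha\in(0,1)$ so small that $(e/\alpha)^\alpha(3B/\eta)^{2\alpha}\le e^{\eta^2/4}$.

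For every set of $\lfloor\alpha\nu\rfloor$ characters of $\Gamma$, take an $(\eta/B)$-net of the Euclidean unit sphere of their span. By the volume bound for nets, the union $\mathcal U$ of these nets can be chosen with at most $e^{\eta^2\nu/4}$ points. We claim that some $\xi\in\mathbb R^X$ satisfies:

1. $|\xi_x|\le B$ for all $x$, and the real and imaginary parts of $\sum_{x\in X}\xi_xe^{2\pi i\langle b,x\rangle/q}$ have modulus at most $B\sqrt\nu$ for all $b\in\Gamma$;
2. $\sum_{x\in X}\xi_x^2\ge2^{-d}\nu/2$;
3. $\sum_{x\in X}\xi_x|u(x)|\le\eta\sqrt\nu$ for all $u\in\mathcal U$.

Take $\xi$ standard Gaussian. Šidák's inequality (Šidák, 1967) states that $\mathbb P(\bigcap_i\{|Z_i|\le z_i\})\ge\prod_i\mathbb P(|Z_i|\le z_i)$ for every centered Gaussian vector $Z$. Used as in Gluskin (1988), it shows that condition 1 has probability at least
$$(1-e^{-B^2/2})^{3\nu}\ge e^{-\eta^2\nu/8}.$$
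Condition 2 fails with probability at most $e^{-2^{-d}\nu/16}\le e^{-\eta^2\nu/4}$, by Chernoff's bound. Condition 3 fails with probability at most $e^{\eta^2\nu/4}e^{-\eta^2\nu/2}$. The claim follows for large $\nu$.

Since $\|\xi\|\le B\sqrt\nu$, condition 3 gives $\sum_{x\in X}\xi_x|u(x)|\le2\eta\sqrt\nu\|u\|$ for every combination $u$ of at most $\alpha\nu$ characters. Now let $v$ be such a combination with Hilbert space coefficients. Take $u(x)=\langle v(x),Z\rangle$, where $Z$ is a standard complex Gaussian vector in the span of the coefficients. Since $\mathbb E|u(x)|=\frac{\sqrt\pi}2\|v(x)\|$, taking expectations yields
$$\sum_{x\in X}\xi_x\|v(x)\|\le\tfrac52\eta\sqrt\nu\Big(\sum_{x\in\Gamma}\|v(x)\|^2\Big)^{1/2}. \tag{5}$$

Fix a smooth $\psi$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to 1 on $[1/4,3/4]^d$. For $\varphi\in[0,2\pi]^d$ define
$$Q(\varphi)=2+B^{-1}\sum_{x\in X}\xi_x\,\psi\Big(\frac{q\varphi}{2\pi}-x\Big).$$
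Property (a) follows from condition 1 and the decay of the Fourier transform of $\psi$. With $r_x=(2+\xi_x/B)^{1/2}$, conditions 1 and 2 give, for large $\nu$,
$$\sum_{x\in X}\xi_xr_x=\sqrt2\sum_{x\in X}\xi_x+\sum_{x\in X}\frac{\xi_x^2}{B(r_x+\sqrt2)}\ge\frac{2^{-d}\nu}{8B}-B\sqrt{2\nu}\ge10\eta\nu. \tag{6}$$

Suppose that (b) fails with $c=\min(\alpha,2^{-d}\eta^2/B^2)$. Write $H=H_1+H_2$, where $H_1$ collects the Fourier terms with $\|\hat H(b)\|^2>1/\nu$. Then $H_1$ has at most $\alpha\nu$ terms and $\|H_2\|_2^2<c$.

By averaging, there is $z\in[1/4,3/4]^d$ such that the samples $v_i(x)=H_i(2\pi(x+z)/q)$ satisfy
$$\sum_{x\in\Gamma}\|v_2(x)\|^2\le2^dc\nu\le\eta^2\nu/B^2.$$
As $\|H\|^2\le3$, this implies $\sum_{x\in\Gamma}\|v_1(x)\|^2\le4\nu$. For $x\in X$ we have $\|v_1(x)+v_2(x)\|=r_x$. Hence (5) and the Cauchy–Schwarz inequality give
$$\sum_{x\in X}\xi_xr_x\le\sum_{x\in X}\xi_x\|v_1(x)\|+\sum_{x\in X}|\xi_x|\,\|v_2(x)\|\le5\eta\nu+\eta\nu.$$
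This contradicts (6). □

**Proof of Theorem 2.** Since $\Phi$ can be rescaled, it suffices to obtain $|R_k|\le C\rho(|k|)$. Let $\rho_0(k)=\max(k,1)^{-3d/2}$. Replace $\rho$ by $\rho_0$ if $k^{3d/2}\rho(k)$ is eventually non-decreasing, and by $\min(\rho,\rho_0)$ otherwise. The new envelope is regular and summable over $\mathbb Z^d$. The numbers
$$u_j=2^{jd}\rho(2^j)^{2/3}\in(0,1]$$
are non-increasing for $j\ge j_0$, say, and their sum diverges.

*Parameters.* For $j\ge j_0$ let $U_j=4^d+\sum_{i=j_0}^ju_i$. Let $L_j$ be the least power of two with $L_j^d\ge U_j^2/u_j$, and put
$$q_j=2^j/L_j,\qquad\nu_j=q_j^d,\qquad\tau_j=2^{-jd}U_j^{3/2},\qquad\delta_j=\tau_j^2\nu_j.$$
Then $L_j$ is non-decreasing, $\sum_jL_j^{-d}\le4^{-d}$, and $\tau_{j+1}\le\frac34\tau_j$.

Let $J$ be the set of all sufficiently large $j$ with $u_j\ge j^{-2}$. For $j\in J$ we have $L_j^d\le Cj^4$ and $\delta_j\le Cj^32^{-jd}$. In particular, Lemma 2 applies with $q=q_j$ and gives a function $Q_j$. The definitions yield
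$$\delta_jL_j^{-d}\nu_j^{-1/2}\le\rho(2^j),\qquad\sum_{j\in J}\tau_j\nu_j\ge2^{-d}\sum_{j\in J}u_jU_j^{-1/2}=\infty. \tag{7}$$
The last series diverges because $u_jU_j^{-1/2}\ge U_j^{1/2}-U_{j-1}^{1/2}$, and the indices outside $J$ contribute a finite amount.

*The spectrum.* Dyadic cubes of non-increasing size can be packed greedily into a dyadic cube whose volume is at least their total volume. So we can choose cubes $I_j=a_j+[0,2\pi/L_j]^d\subset[0,\pi]^d$ with disjoint interiors and $L_ja_j\in2\pi\mathbb Z^d$.

Fix a smooth $\chi$ with values in $[0,1]$, supported in $(0,2\pi)^d$ and equal to 1 on $\Pi$. Define
$$\Phi_j(\theta)=\delta_j\,\chi(L_j(\theta-a_j))\,Q_j(L_j\theta)\quad\text{on }I_j,\qquad\Phi_j=0\quad\text{on }\mathbb T^d\setminus I_j,$$
and
$$\Phi(\theta)=\sum_{j\in J}\big(\Phi_j(\theta)+\Phi_j(-\theta)\big).$$
This function is continuous, nonnegative and even, and it equals $\Phi_j$ on $I_j$.

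*Decay of the covariances.* By regularity there is $a$ such that $\rho(k)\le C(k'/k)^a\rho(k')$ for $1\le k\le k'$. Fix $A>a$. The smoothness of $\chi$ gives
$$|\hat\Phi_j(k)|\le C\delta_jL_j^{-d}\sum_b|\hat Q_j(b)|\,(1+|k/L_j-b|)^{-A-d-1}.$$
We separate the term $b=0$. For the others we use Lemma 2(a), (7), and the inequality $1+|k|/2^j\le(1+|b|/q_j)(1+|k/L_j-b|)$. The result is
$$|\hat\Phi_j(k)|\le C\delta_jL_j^A(1+|k|)^{-A}+C\rho(2^j)(1+|k|/2^j)^{-A}.$$
The first terms sum to at most $C\rho(|k|)$, because $\sum_{j\in J}\delta_jL_j^A<\infty$. So do the second terms with $2^j<|k|$, because $A>a$. So do the remaining ones, because $\rho(2^{j+1})\le2^{-3d/2}\rho(2^j)$. Thus $\Phi$ is a spectrum with $|R_k|\le C\rho(|k|)$.

*Absence of a stable factor.* Suppose that $\Phi=\|g\|^2$ and that $\mu(\sigma)=\|\hat g(\sigma)\|$ is summable. Let $\mu_j(b)$ be the sum of $\mu$ over the block $L_j(b+[0,1)^d)$, for $b\in\mathbb Z^d$. The function
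$$H_j(\varphi)=\delta_j^{-1/2}\chi(\varphi)\,g(a_j+\varphi/L_j),\qquad\varphi\in[0,2\pi]^d,$$
has $\|H_j\|^2=\chi^3Q_j$, so Lemma 2(b) applies to it. Expanding $g$ in its Fourier series gives
$$\|\hat H_j(b)\|\le\delta_j^{-1/2}(K*\mu_j)(b),\qquad K_s=C(1+|s|)^{-2d-2}.$$

For a nonnegative sequence $z$ put
$$V(z,\tau)=\tau^{-1}\sum_b\min(z(b),\tau)^2=\sum_bz(b)\,\kappa(z(b)/\tau).$$
Lemma 2(b) now implies $V(K*\mu_j,\tau_j)\ge c\tau_j\nu_j$.

The functional $V(\cdot,\tau)^{1/2}$ is subadditive and translation invariant. Also $V(K_sz,\tau)=K_sV(z,\tau/K_s)$ and $\sum_sK_s^{1/2}<\infty$. The Cauchy–Schwarz inequality therefore gives
$$c\tau_j\nu_j\le C\sum_sK_s^{1/2}\,V(\mu_j,\tau_j/K_s). \tag{8}$$

Let $\mu_j[\sigma]$ be the mass of the block of side $L_j$ that contains $\sigma$. The blocks are nested, so $\mu_j[\sigma]$ is non-decreasing in $j$. By (2), for every $s$,
$$\sum_jV(\mu_j,\tau_j/K_s)=\sum_\sigma\mu(\sigma)\sum_j\kappa\big(K_s\mu_j[\sigma]/\tau_j\big)\le8\sum_\sigma\mu(\sigma).$$
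Summing (8) over $j\in J$ gives $\sum_{j\in J}\tau_j\nu_j<\infty$, which contradicts (7). □

### 3.2 Bidimensional fields

The exponent $3d/2$ given by Theorem 2 is also sharp when $d=2$.

**Theorem 3.** *Let $d=2$ and let $m$ be arbitrary. If a spectrum satisfies $\|R_k\|=O(|k|^{-a})$ with $a>3$, then $\Phi^{1/2}$ is a stable factor with real coefficients.*

**Proof.** Fix $s$ with $2<s<\min(3,a-1)$, and write $\Delta_h^2S(\theta)=S(\theta+h)-2S(\theta)+S(\theta-h)$. We first show that every positive semidefinite $\Psi$ on $\mathbb T$ satisfies
$$\|\Delta_h^2\Psi^{1/2}\|_2^2\le C\mathcal N h^{3s/(s+1)}\quad(0<h\le1),\qquad\mathcal N^2:=\sum_k(1+|k|)^{2s}\|\hat\Psi(k)\|^2. \tag{9}$$
By homogeneity we assume $\mathcal N=1$. Put $r=h^{3/(s+1)}\in[h,1]$ and $J_x=[x-3r,x+3r]$.

*Local approximation.* Let $T$ be the Fourier partial sum of $\Psi$ over $|k|\le1/r$, and let $P_x$ be the quadratic Taylor polynomial of $T$ at $x$. Put $\varepsilon(x)=r^s+\sup_{J_x}\|\Psi-P_x\|$. Then
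$$\varepsilon(x)\le r^s+C\int_{J_x}\big(r^{-1}\|\Psi-T\|+\|(\Psi-T)'\|+r^2\|T'''\|\big).$$
By Parseval's identity, the mean of $\varepsilon$ is at most $Cr^s$.

On $J_x$ let $S_x=(P_x+2\varepsilon(x)I)^{1/2}$. It is positive definite, and operator monotonicity of the square root gives $\|S_x-\Psi^{1/2}\|^2\le C\varepsilon(x)$. Let $\omega(x)$ be the oscillation of $S_x$ on $J_x$. Letting $t\to0$ in Lemma 1 gives $\omega(x)^2\le C\varepsilon(x)+Cr\int_{J_x}\mathfrak m$. So the mean of $\omega^2$ is at most $Cr^2$.

*First derivative.* Fix $x$ and write $\omega=\omega(x)$. For a unit vector $v$, the function $\phi=\|S_xv\|^2$ is a quadratic polynomial, positive on $J_x$. Let $|\theta-x|\le2r$. Comparing $\phi(\theta\pm r)$ with $\phi(\theta)$ gives, at $\theta$,
$$r|\phi'|+r^2|\phi''|\le C\omega(\sqrt\phi+\omega).$$
If $\sqrt\phi\ge\omega$, this implies $|\phi'|\le C\omega\sqrt\phi/r$. Otherwise $r^2|\phi''|\le C\omega^2$, and the positivity of $\phi$ at $\theta\pm r\sqrt{\phi(\theta)}/\omega$ gives the same bound. The eigenbasis argument of Lemma 1 now yields $\|S_x'\|\le C\omega/r$ on $[x-2r,x+2r]$.

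*Second derivative.* The real and imaginary parts of the entries of $S_x''$ are semialgebraic functions of $\theta$ and of the coefficients of the polynomial $S_x^2$. The fibers of a semialgebraic family have a uniformly bounded number of connected components (Bochnak, Coste & Roy, 1998). Hence these functions change sign on $J_x$ a number of times bounded in terms of $m$. Consequently $\int_{x-2r}^{x+2r}\|S_x''\|\le C\omega/r$.

On $[x-r,x+r]$, the function $\|\Delta_h^2S_x\|$ therefore has supremum at most $Ch\omega/r$ and integral at most $Ch^2\omega/r$. Thus
$$\frac1{2r}\int_{x-r}^{x+r}\|\Delta_h^2\Psi^{1/2}\|^2\le C\big(\varepsilon(x)+h^3\omega(x)^2/r^3\big).$$
Averaging over $x$ gives the bound $C(r^s+h^3/r)$, which is (9).

*Conclusion.* Apply (9) to $\Phi$ in each variable and integrate over the other one. This is possible because $\sum_k(1+|k|)^{2s}\|R_k\|^2<\infty$. Taking $h=2^{-j}$, we find that the coefficients $M(k)$ of $\Phi^{1/2}$ satisfy
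$$\sum_{2^j\le|k|<2^{j+1}}\|M(k)\|^2\le C2^{-3sj/(s+1)}.$$
The sum has at most $C4^j$ terms and $3s/(s+1)>2$. The Cauchy–Schwarz inequality gives $\sum\|M(k)\|<\infty$. The coefficients are real as in Theorem 1. □

### 3.3 Fields with finite range

In higher dimension no decay rate is sufficient. We start from the biquadratic form of Choi (1975), $\mathcal B(u,w)=w^\top\Omega(u)w$ with $u,w\in\mathbb R^3$, where
$$\Omega(u)=\begin{bmatrix}u_1^2+2u_3^2&-u_1u_2&-u_1u_3\\-u_1u_2&u_2^2+2u_1^2&-u_2u_3\\-u_1u_3&-u_2u_3&u_3^2+2u_2^2\end{bmatrix}.$$
With indices modulo 3, we have $\Omega(u)=2\operatorname{diag}(u_a^2+u_{a-1}^2)-uu^\top$. This matrix is positive semidefinite, by the Cauchy–Schwarz inequality and $\sum_au_a^2/(u_a^2+u_{a-1}^2)\le2$.

Write the points of $\mathbb T^7$ as $\theta=(\theta_1,\theta_2,\theta_3,x)$ with $x\in\mathbb T^4$, and put $s_i=\sin x_i$. Define
$$r(x)=\begin{bmatrix}s_1^2+s_2^2-s_3^2-s_4^2\\2(s_1s_3+s_2s_4)\\2(s_1s_4-s_2s_3)\end{bmatrix},\qquad h(\theta)=\begin{bmatrix}\cos\theta_1\\\cos\theta_2\\\cos\theta_3\end{bmatrix}-r(x).$$

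**Theorem 4.** *The $3\times3$ function $\Omega(h(\theta))$ on $\mathbb T^7$ and the scalar function $\mathcal B(h(\theta),h(\tilde\theta))$ on $\mathbb T^{14}$ are spectra with $R_k=0$ for $|k|>4$. Neither has a stable factor.*

Examples with larger $d$ or $m$ follow by adding idle variables or independent components, since a stable factor can be restricted to a subtorus or to some of its rows.

The proof uses a linearization lemma. A real, symmetric, positive semidefinite kernel on $\mathbb R^3$ is called *admissible* if
$$K(u,u')=\operatorname{Re}\sum_{n,n'\in\mathbb Z^3}a_{nn'}e^{-i(\langle n,u\rangle-\langle n',u'\rangle)},\qquad\sum_{n,n'}|a_{nn'}|(1+|n-n'|)^2<\infty.$$

**Lemma 3.** *Let $K$ be admissible, and let $K(u,u)=b(u,u)+o(\|u\|^2)$ as $u\to0$ for a symmetric bilinear form $b$. If $K(u,u')=\langle G(u),G(u')\rangle$ in a real Hilbert space, then for every $u$*
$$G(\delta u)=\sum_{a=1}^3u_aG(\delta e_a)+o(\delta)\qquad(\delta\to0),$$
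*where $e_1,e_2,e_3$ is the standard basis.*

**Proof.** Consider
$$D(v,z)=\|G(v+z)-G(v)\|^2=\operatorname{Re}\sum_{n,n'}a_{nn'}(e^{-i\langle n,z\rangle}-1)(e^{i\langle n',z\rangle}-1)e^{-i\langle n-n',v\rangle}.$$
It is twice continuously differentiable in $v$. By dominated convergence, its Hessian in $v$ tends to zero uniformly as $z\to0$. Since $G(0)=0$, we have $D(0,z)=K(z,z)$.

For fixed $v,z$ and $t\in\mathbb R$, Taylor's formula gives
$$0\le\delta^{-2}D(\delta tv,\delta z)=b(z,z)+t\ell_\delta+o(1),\qquad\ell_\delta:=\delta^{-1}\langle\nabla_vD(0,\delta z),v\rangle.$$
Hence $\limsup|\ell_\delta|\le b(z,z)/|t|$ for every $t\neq0$, so $\ell_\delta\to0$. Therefore $\delta^{-2}D(\delta v,\delta z)\to b(z,z)$.

By polarization, $\delta^{-2}K(\delta u,\delta u')\to b(u,u')$. Expanding $\delta^{-2}\|G(\delta u)-\sum_au_aG(\delta e_a)\|^2$ and using the bilinearity of $b$ shows that it tends to zero. □

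**Proof of Theorem 4.** Both functions are real, even, positive semidefinite trigonometric polynomials of degree at most 4 in each variable. This proves the first statement.

*Step 1: a curved surface of zeros.* For $x$ near $0$ let $\gamma_a(x)=\arccos r_a(x)$ and $\zeta_a(x)=\sin\gamma_a(x)$. Writing $\circ$ for the entrywise product, we have
$$h(\gamma(x)+u,x)=-\zeta(x)\circ u+O(\|u\|^2), \tag{10}$$
uniformly in $x$. The Hessian of $\langle n,\gamma(x)\rangle$ at $x=0$ is $-2A_n$, where
$$A_n=\begin{bmatrix}n_1&0&n_2&n_3\\0&n_1&-n_3&n_2\\n_2&-n_3&-n_1&0\\n_3&n_2&0&-n_1\end{bmatrix},\qquad A_n^2=\|n\|^2I.$$
So there is a ball about $0$ on which $\zeta_a\in[0.9,1]$ and on which every phase $\phi=\langle n,\gamma\rangle/\|n\|$, $n\neq0$, satisfies $\|\nabla\phi(x)-\nabla\phi(x')\|\ge\|x-x'\|$.

Let $\varpi$ be a smooth probability density supported in this ball. We claim that
$$I(n,l):=\int\varpi(x)e^{-i(\langle n,\gamma(x)\rangle+\langle l,x\rangle)}dx\quad\text{satisfies}\quad|I(n,l)|\le C(1+|n|)^{-2}, \tag{11}$$
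uniformly in $l\in\mathbb Z^4$. This is the standard stationary phase estimate. Indeed, for $n\ne0$,
$$|I(n,l)|^2\le\int_{\mathbb R^4}\Big|\int\varpi(x+z)\varpi(x)e^{-i\|n\|(\phi(x+z)-\phi(x))}dx\Big|\,dz.$$
As a function of $x$, the quotient $(\phi(x+z)-\phi(x))/\|z\|$ has uniformly bounded derivatives and a gradient of norm at least 1. Integration by parts bounds the inner integral by $C(1+\|n\|\|z\|)^{-5}$. Integrating in $z$ gives (11).

*Step 2: the averaged form is not a sum of squares.* Let $x,\tilde x$ be independent with density $\varpi$. Put
$$\bar{\mathcal B}(u,w)=\mathbb E\,\mathcal B(\zeta(x)\circ u,w)\qquad\text{or}\qquad\bar{\mathcal B}(u,w)=\mathbb E\,\mathcal B(\zeta(x)\circ u,\zeta(\tilde x)\circ w),$$
in the matrix and scalar cases respectively. We claim that no vectors $Z_{ai}$ in a real Hilbert space satisfy
$$\bar{\mathcal B}(u,w)=\Big\|\sum_{a,i}u_aw_iZ_{ai}\Big\|^2\quad\text{for all }u,w. \tag{12}$$

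The monomials $u_a^2w_{a-1}^2$ do not occur in $\bar{\mathcal B}$, so (12) forces $Z_{a,a-1}=0$. Hence $\langle Z_{ab},Z_{ba}\rangle=0$ for $a\neq b$. The coefficient of $u_au_bw_aw_b$ then gives $2\langle Z_{aa},Z_{bb}\rangle\le-2(0.9)^4<-1$. The coefficient of $u_a^2w_a^2$ gives $\|Z_{aa}\|^2\le1$. Thus $\|Z_{11}+Z_{22}+Z_{33}\|^2<0$, which is absurd.

It remains to show that a stable factor would produce (12).

*Step 3: the matrix case.* Let $W$ be a stable factor. For $w\in\mathbb R^3$ put $g=w^\top W$, and let $G_w(u)$ be the function $x\mapsto g(\gamma(x)+u,x)$. We regard it as an element of the vector valued space $L_2(\varpi\,dx)$, with the real part of the inner product. The kernel of $G_w$ has coefficients
$$a_{nn'}=\sum_{l,l'}\langle\hat g(n,l),\hat g(n',l')\rangle\,I(n-n',l-l').$$
It is admissible by (11) and stability. By (10), $\|G_w(u)\|^2=\bar{\mathcal B}(u,w)+O(\|u\|^3)$.

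Since $G_w$ is linear in $w$, Lemma 3 gives
$$\bar{\mathcal B}(u,w)=\lim_{\delta\to0}\Big\|\sum_{a,i}u_aw_i\,\delta^{-1}G_{e_i}(\delta e_a)\Big\|^2.$$
The nine vectors $\delta^{-1}G_{e_i}(\delta e_a)$ stay bounded, so their Gram matrix converges along a subsequence. The limit is again a Gram matrix, and this gives (12).

*Step 4: the scalar case.* Let $g$ be a stable factor. In $L_2(\varpi\otimes\varpi)$ define
$$G(u,w)=g(\gamma(x)+u,x,\gamma(\tilde x)+w,\tilde x).$$
Applying (11) in both groups of variables gives
$$\langle G(u,w),G(u',w')\rangle=\operatorname{Re}\sum a_{nn'kk'}\,e^{-i(\langle n,u\rangle-\langle n',u'\rangle+\langle k,w\rangle-\langle k',w'\rangle)},$$
where $\sum|a_{nn'kk'}|(1+|n-n'|)^2(1+|k-k'|)^2<\infty$. For fixed $w$, Lemma 3 and (10) yield
$$G(\delta u,w)=\sum_au_aG(\delta e_a,w)+o(\delta). \tag{13}$$

Next fix $u$. The function $\delta\mapsto\langle G(\delta u,w),G(\delta u,w')\rangle$ is twice continuously differentiable, and it is $O(\delta^2)$ by the Cauchy–Schwarz inequality. After division by $\delta^2$, it therefore converges to
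$$K_u(w,w')=-\tfrac12\operatorname{Re}\sum a_{nn'kk'}\langle n-n',u\rangle^2e^{-i(\langle k,w\rangle-\langle k',w'\rangle)}.$$
This kernel is symmetric and positive semidefinite, being a limit of such kernels, and it is admissible. By (10), $K_u(w,w)=\bar{\mathcal B}(u,w)+O(\|w\|^3)$. Applying Lemma 3 to any Hilbert space representation of $K_u$ gives
$$\lim_{\epsilon\to0}\lim_{\delta\to0}\frac1{\delta\epsilon}\Big\|G(\delta u,\epsilon w)-\sum_iw_iG(\delta u,\epsilon e_i)\Big\|=0. \tag{14}$$
Combining (13) and (14), we obtain
$$\bar{\mathcal B}(u,w)=\lim_{\epsilon\to0}\lim_{\delta\to0}\Big\|\sum_{a,i}u_aw_i\frac{G(\delta e_a,\epsilon e_i)}{\delta\epsilon}\Big\|^2.$$
Here the limits are taken along subsequences on which the Gram matrices converge. These exist because the iterated limits of the diagonal entries are finite. This gives (12) again. □

**Remark 2.** The fields of Theorems 2 and 4 lie outside model (1), but the $f$-truncated periodogram remains consistent for them. The argument is classical. Consider a sample on $\{1,\dots,N\}^d$ and a truncation point $n=f(N)$. For $|k|\le n$, Isserlis' formula bounds the variance of each entry of the unbiased sample covariance by $2(N-n)^{-d}\sum_t\|R_t\|^2$. So the truncated periodogram $\Phi_{N,n}$ satisfies
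$$\big(\mathbb E\|\Phi_{N,n}(\theta)-\Phi(\theta)\|^2\big)^{1/2}\le\sum_{|k|>n}\|R_k\|+C\frac{(2n+1)^d}{(N-n)^{d/2}}.$$
Biased sample covariances add at most $(dn/N)\sum_k\|R_k\|$. The bound tends to zero under the conditions $f(N)\to\infty$ and $f(N)^2/N\to0$ of Falconi et al.

## 4 Conclusions

For Gaussian fields, having a BIBO stable shaping filter is strictly stronger than having summable covariances, even when the filter may be non-causal and have infinitely many inputs. Let $a_d$ be the infimum of the exponents $a$ for which $\|R_k\|=O(|k|^{-a})$ guarantees such a filter for every $m$. We have proved that
$$a_1=\tfrac32,\qquad a_2=3,\qquad a_d\ge\tfrac{3d}2\ \text{ for all }d,\qquad a_d=\infty\ \text{ for }d\ge7.$$
For $d=1$ and regular envelopes, the exact criterion is $\sum\rho(k)^{2/3}<\infty$.

We do not know whether the corresponding series criterion is sufficient for $d=2$, nor the value of $a_d$ for $3\le d\le6$. The dimensions 7 and 14 in Theorem 4 are not claimed to be minimal.
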